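# How Many Solves Does a Hypergradient Cost for a Strongly Convex Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypergradient is normally computed with two solves, one for the lower-level problem and one for the adjoint equation. We show that this is suboptimal when the upper-level loss is strongly convex, and we determine the exact cost. For quadratic problems, we find the best linear rate attainable by any deterministic algorithm, for every lower-level condition number $\kappa$ and every loss condition number $\chi$. As $\kappa\to\infty$, the cost is $\sqrt\chi$ solves if $\chi\le2$ and $2\sqrt{1-1/\chi}$ solves if $\chi\ge2$. The optimal method is a single heavy ball pass which recovers the adjoint from a running sum of its iterates. The same limiting cost holds locally for non-quadratic problems, with the Hessian of the Lagrangian in place of the Hessian of the loss.

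## 1 Introduction

This paper is about the cost of one gradient evaluation for the bilevel problem
$$\min_{\theta\in\mathbb R^n} f(x^*(\theta))\quad\text{s.t.}\quad x^*(\theta)=\arg\min_{x\in\mathbb R^d}g(x,\theta),\tag{1.1}$$
where $g$ is smooth and strongly convex in $x$. Our main example is supervised learning, where $f(x)=\frac12\|x-x^\dagger\|^2$.

Ehrhardt and Roberts [1] showed that implicit differentiation and inexact automatic differentiation (AD) are the same two-stage method: approximate $x^*$, then approximate the solution $q^*$ of an adjoint equation. They measure work by the number of lower-level gradients plus Hessian-vector products, and study numerically how to divide it between the stages.

Their proof writes the adjoint as a running sum of backward iterates. For quadratic $g$, these iterates obey the same recursion as the errors of the forward solver. We therefore ask: *must this recursion be run twice, and if not, how much of the second solve is necessary?*

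The answer depends on the condition number $\chi$ of the loss, which does not appear in the bounds of [1]. Let $\kappa>1$ be the lower-level condition number, and put
$$\lambda(t):=\frac{\sqrt t-1}{\sqrt t+1},\qquad \kappa':=\kappa-\frac{\kappa-1}{\chi}.$$
One optimal solve reduces the error by the factor $\lambda(\kappa)$ per unit of work. We say that a method with rate $r$ costs $\log\lambda(\kappa)/\log r$ *solves*. Our main theoretical results are as follows.

- For quadratic $f$ and $g$, the optimal rate for computing a hypergradient is exactly
$$\rho:=\begin{cases}\lambda(\kappa\chi),&\chi\le2-1/\kappa,\\ \sqrt{\lambda(\kappa')},&\chi\ge2-1/\kappa.\end{cases}\tag{1.2}$$
This is one solve for $\chi=1$, and strictly between one and two solves for $1<\chi<\infty$.
- As $\kappa\to\infty$, the cost tends to
$$\omega:=\begin{cases}\sqrt\chi,&\chi\le2,\\ 2\sqrt{1-1/\chi},&\chi\ge2.\end{cases}\tag{1.3}$$
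This limit is also attained, locally, for non-quadratic problems whose Lagrangian has a positive definite Hessian with condition number $\chi$.

### 1.1 Existing work

The rates for implicit differentiation in [1–4] treat the two stages separately. With optimal solvers they give $\sqrt{\lambda(\kappa)}$, that is, two solves. Piggyback, single-loop and Newton-type methods [5–7] advance both unknowns together, but spend a separate gradient or Hessian-vector product on each. SHINE [8] reuses the quasi-Newton matrix of the forward solver, with guarantees of asymptotic consistency. Krylov recycling [9] shares information between adjoint systems at different values of $\theta$.

The closest idea is that one Krylov space serves several shifted linear systems [10, 11]. If the loss Hessian is used as a preconditioner, the state and adjoint equations become a limiting case of such a family, and one obtains the rate $\lambda(\kappa\chi)$. We therefore do not claim the attainability of the first branch of (1.2) as new. That approach costs about $\sqrt\chi$ solves, which is worse than two once $\chi>4$.

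Lower bounds for a single solve are classical [12], and have recent versions for randomized algorithms [13, 14]. Ji and Liang [15] bound the order of the complexity of the whole bilevel problem. These results do not locate the cost of a hypergradient between one and two solves.

We borrow several techniques. These are resisting oracles [12], the standard dilation of a positive contraction to a projection, and the use of a nonstandard inner product to obtain a real spectrum, as in Bramble and Pasciak [16]. Our parameters were found through the gain-margin view of first-order methods (see, e.g., [17]), although the proofs do not use it.

### 1.2 Contributions

We give an explicit method which attains (1.2) without inverting the loss Hessian, and which beats two solves for every finite $\chi$. We prove a matching lower bound on both branches. It holds for all deterministic adaptive algorithms, even those that know $f$ completely. We then extend the method to non-quadratic problems.

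Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states and proves the bounds, and Section 5 evaluates them.

### 1.3 Notation

We fix $\theta$ and omit it where possible. As in [1], $A(x)$ is the Hessian of $g$ in $x$, and $B(x)\in\mathbb R^{d\times n}$ is its mixed second derivative. We write $\gamma:=1/\chi$. The letter $c$ denotes a positive constant that depends only on $\kappa$ and $\chi$ and may change from line to line. We will use the identity
$$\lambda(t)^2=\lambda\big((t+1)^2/(4t)\big).\tag{1.4}$$

## 2 Background

The hypergradient of (1.1) is $h^*=-B(x^*)^Tq^*$, where $A(x^*)q^*=\nabla f(x^*)$. Given approximations $\tilde x,\tilde q$, put $\tilde h=-B(\tilde x)^T\tilde q$. If $B$ is $L_B$-Lipschitz, then
$$\|\tilde h-h^*\|\le\|B(\tilde x)\|\,\|\tilde q-q^*\|+L_B\|q^*\|\,\|\tilde x-x^*\|.$$
For upper bounds it therefore suffices to approximate $(x^*,q^*)$.

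A *call* is one evaluation of $\nabla g(x)$ or of a product $A(x)v$. Following [1, Section 5.2], we count only calls. Our methods also use one evaluation of $\nabla f$ per iteration. We rescale $g$ and $f$ to obtain the following normalization, in which $\kappa$ and $\chi$ are known.

**Assumption 1.** We have $\nabla g(x)=Ax-b$ and $\nabla f(x)=Cx+e$, where $A,C$ are symmetric and
$$I\preceq A\preceq\kappa I,\qquad\gamma I\preceq C\preceq I.\tag{2.1}$$

The matrices $A$ and $C$ need not commute. The task is to solve
$$Ax^*=b,\qquad Aq^*=Cx^*+e.\tag{2.2}$$

For general problems, $y^*=(x^*,q^*)$ is the zero of
$$\Phi(x,q):=\big(\nabla g(x),\ A(x)q-\nabla f(x)\big).$$

**Assumption 2.** The Jacobian of $\Phi$ is $L_\Phi$-Lipschitz on the unit ball around $y^*$. The bounds (2.1) hold for $A:=A(x^*)$ and $C:=\nabla^2f(x^*)-\nabla^3g(x^*)[q^*]$.

Here $C$ is the Hessian at $x^*$ of the Lagrangian $f-\langle q^*,\nabla g\rangle$.

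## 3 Single-Pass Hypergradient Computation Algorithm

Suppose first that $g$ is quadratic and $f(x)=\frac12\|x-x^\dagger\|^2$. Gradient descent started at $x^\dagger$ has errors $x^*-x^{(k)}=(I-\alpha A)^k\nabla f(x^*)$. These are precisely the backward iterates of inexact AD at $x^*$, so
$$q^*=\alpha\sum_{k\ge0}(x^*-x^{(k)}).$$
No backward pass is needed, because $A^{-1}CA^{-1}=A^{-2}$ is the square of an inverse. For general $C$ we restore this property in a larger space.

**Definition 3.** Let $0<\ell_-\le1<\ell_+$ and $\sigma>0$ depend only on $\kappa,\chi$. A *lifting* of $(A,C)$ on $[\ell_-,\ell_+]$ consists of a finite-dimensional inner product space $Z$ and linear maps $T:Z\to Z$, $G:\mathbb R^d\to Z$, $H:Z\to\mathbb R^d$ with the following properties.

- **(L1)** $T=I+UV$, where $I+VU$ is self-adjoint with spectrum in $[\ell_-,\ell_+]$, and $U,V,G,H$ have norm at most $c$.
- **(L2)** $HT^{-1}G=A^{-1}$ and $HT^{-2}G=\sigma A^{-1}CA^{-1}$.

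By (L1), $T^{-1}=I-U(I+VU)^{-1}V$ exists and has norm at most $c$.

> **Algorithm 1** (single-pass heavy ball). Input: a lifting and an iteration count $N\ge1$.
>
> 1. Set $\varrho=\lambda(\ell_+/\ell_-)$, $\alpha=4/(\sqrt{\ell_+}+\sqrt{\ell_-})^2$, $\beta=\varrho^2$ and $\tau=\sigma\sqrt{\ell_-\ell_+}$.
> 2. Set $z^{(0)}=0$ and $z^{(1)}=\alpha G(b-\tau e)$.
> 3. For $k=1,\dots,N-1$, set
> $$z^{(k+1)}=z^{(k)}-\alpha(Tz^{(k)}-Gb)+\beta(z^{(k)}-z^{(k-1)}).\tag{3.1}$$
> 4. With $x^{(k)}=Hz^{(k)}$, return $\tilde x=x^{(N)}$ and $\tilde q=\tau^{-1}\sum_{k=0}^{N-1}(x^{(N)}-x^{(k)})$.

For $\chi=1$ we use the trivial lifting $T=A$, $G=H=I$, $\sigma=1$ on $[1,\kappa]$. For $\chi>1$, put $r_0=1$ and
$$(r_1,r_2)=\begin{cases}(\kappa,\gamma),&\chi\le2-1/\kappa,\\ \big(\kappa'+\sqrt{\kappa'(\kappa'-1)},\ \kappa'-\sqrt{\kappa'(\kappa'-1)}\big),&\text{otherwise.}\end{cases}$$
Let $\Gamma:=(I-C)/(1-\gamma)$, so that $0\preceq\Gamma\preceq I$, and set
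$$W_0=I-\Gamma,\qquad W_1=\frac{1-r_2}{r_1-r_2}\Gamma,\qquad W_2=\frac{r_1-1}{r_1-r_2}\Gamma.$$
For $z=(z_0,z_1,z_2)\in(\mathbb R^d)^3$, define
$$Hz=\sum_{i=0}^2\frac{\kappa-r_i}{\kappa-1}W_iz_i,\qquad(Gv)_i=\frac{v}{r_i},\qquad(Tz)_i=\frac{\kappa z_i-(\kappa I-A)Hz}{r_i},\tag{3.2}$$
with $\ell_-=\kappa/r_1$, $\ell_+=\kappa/r_2$ and $\sigma=1$.

**Remark 1.** Forming $x=Hz$ takes one product with $C$, and then $(Tz-Gb)_i=(\kappa(z_i-x)+\nabla g(x))/r_i$. Algorithm 1 thus uses $N$ gradients of $g$, including $b=-\nabla g(0)$, and no further calls. Step 4 needs only a running sum. The a posteriori bound of [1] applies unchanged to the output $(\tilde x,\tilde q)$.

## 4 Upper and lower error bounds

**Theorem 4 (Upper bound).** *Suppose Assumption 1 holds. With the lifting of Section 3, Algorithm 1 makes $N$ calls and satisfies*
$$\|\tilde x-x^*\|+\|\tilde q-q^*\|\le cN^4\rho^N(\|b\|+\|e\|).$$

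**Theorem 5 (Lower bound).** *Let $C$ be any symmetric matrix with $\gamma I\preceq C\preceq I$ which acts as $\gamma I$ and as $I$, respectively, on two orthogonal subspaces of dimension $2N+10$. There are $b,e$ with $\|b\|+\|e\|\le1$ for which the following holds. Let*
$$f(x)=\tfrac12x^TCx+e^Tx,\qquad g(x,\theta)=\tfrac12x^TAx-\theta^Tx,\qquad\theta=b.$$
*For every deterministic algorithm which knows $C,b,e$ and makes at most $N$ calls, there is a symmetric $A$ with $I\preceq A\preceq\kappa I$ on which its output satisfies*
$$\|\tilde h-h^*\|\ge\rho^N/c.$$

In unrestricted dimension, the optimal number of calls for accuracy $\varepsilon$ is therefore
$$\frac{\log(1/\varepsilon)}{\log(1/\rho)}+O(\log\log(1/\varepsilon)).$$

**Theorem 6 (Non-quadratic problems).** *Suppose Assumption 2 holds, and let $\lambda\big(\omega^2(\sqrt\kappa+1)^2\big)<\rho'<1$. If $g$ is quadratic in $x$, it suffices that $\rho<\rho'<1$. There are a method and constants $c',\varepsilon_0>0$, depending only on $\kappa,\chi,L_\Phi,\rho'$, such that from any $y^{(0)}$ with $\|y^{(0)}-y^*\|\le\varepsilon_0$, the method returns after $N$ calls a point $\tilde y$ with*
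$$\|\tilde y-y^*\|\le c'(\rho')^N\|y^{(0)}-y^*\|.$$

The cost in Theorem 6 is $\omega+O(\kappa^{-1/2})$ solves. The constant $\omega$ cannot be improved, because the problems of Theorem 5 satisfy Assumption 2 and can be scaled so that $\|y^*\|\le\varepsilon_0$.

### 4.1 Proof of Theorem 4

**Lemma 7.** *For any lifting, Algorithm 1 satisfies*
$$\|\tilde x-x^*\|+\|\tilde q-q^*\|\le cN^4\varrho^N(\|b\|+\|e\|).\tag{4.1}$$

*Proof.* We may assume $\|b\|+\|e\|\le1$. For a polynomial $\phi$, let $\psi(t)=(\phi(t)-\phi(1))/(t-1)$. Then $\phi(T)=\phi(1)I+U\psi(I+VU)V$. By (L1) and the mean value theorem,
$$\|\phi(T)\|\le c\max_{[\ell_-,\ell_+]}(|\phi|+|\phi'|).\tag{4.2}$$

Let $z^*=T^{-1}Gb$ and $\delta_k=z^{(k)}-z^*$. By (L2), $H\delta_k=x^{(k)}-x^*$. The recursion (3.1) gives
$$\delta_{k+1}=\phi_k(T)\delta_1-\beta\phi_{k-1}(T)\delta_0,\qquad\phi_k(t)=\varrho^k\,\mathsf U_k\!\Big(\frac{1+\beta-\alpha t}{2\varrho}\Big),$$
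where $\mathsf U_k$ is the Chebyshev polynomial of the second kind. Since $\alpha\ell_\pm=(1\pm\varrho)^2$, its argument lies in $[-1,1]$ for $t\in[\ell_-,\ell_+]$. There $|\mathsf U_k|\le k+1$ and, by Markov's inequality, $|\mathsf U_k'|\le k^2(k+1)$. So (4.2) yields $\|\delta_k\|\le c(k+1)^3\varrho^k$.

Now sum (3.1) over all $k\ge1$ and use $z^{(1)}=-\alpha T\delta_0-\alpha\tau Ge$. This gives
$$(1-\beta)z^*=-\alpha T\sum_{k\ge0}\delta_k-\alpha\tau Ge.$$
Apply $\alpha^{-1}HT^{-1}$. Since $(1-\beta)/\alpha=\sqrt{\ell_-\ell_+}$, property (L2) gives
$$-\sum_{k\ge0}H\delta_k=\tau(A^{-1}CA^{-1}b+A^{-1}e)=\tau q^*.$$
Hence $\tau(\tilde q-q^*)=NH\delta_N+\sum_{k\ge N}H\delta_k$, and (4.1) follows. ∎

**Lemma 8.** *If $\gamma I\prec C\prec I$, then (3.2) is a lifting with $\varrho=\rho$.*

*Proof.* We first check that
$$r_1\ge\kappa,\qquad0<r_2<1,\qquad(r_1-1)(1-r_2)=(1-\gamma)(\kappa-1),\qquad\lambda(r_1/r_2)=\rho.$$
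This is immediate on the first branch. On the second, $r_1+r_2=2\kappa'$ and $r_1r_2=\kappa'$, which together with (1.4) give the last three claims. Moreover, $r_1$ increases with $\chi$ and equals $\kappa$ at $\chi=2-1/\kappa$, where $\kappa'=\kappa^2/(2\kappa-1)$.

It follows that the $W_i$ are positive definite and
$$\sum_iW_i=\sum_ir_iW_i=I,\qquad\sum_ir_i^2W_i=I+(\kappa-1)(I-C).\tag{4.3}$$
Give $Z=(\mathbb R^d)^3$ the inner product $\sum_iy_i^TW_iz_i$. The map $\mathbf 1v:=(v,v,v)$ is an isometry with adjoint $\mathbf 1^*z=\sum_iW_iz_i$, and $R:=\operatorname{diag}(r_0,r_1,r_2)$ is self-adjoint. Put
$$Q:=I-\mathbf 1\,\frac{\kappa I-A}{\kappa-1}\,\mathbf 1^*,\qquad\text{so that }0\preceq Q\preceq I.$$
Then (3.2) reads
$$G=R^{-1}\mathbf 1,\qquad H=\frac{\mathbf 1^*(\kappa I-R)}{\kappa-1},\qquad T=I+R^{-1}Q(\kappa I-R).$$

Take $U=R^{-1}Q^{1/2}$ and $V=Q^{1/2}(\kappa I-R)$. Then $VU=Q^{1/2}(\kappa R^{-1}-I)Q^{1/2}$ is self-adjoint. The interval $[\ell_--1,\ell_+-1]$ contains zero and the spectrum of $\kappa R^{-1}-I$. Since $Q^{1/2}$ is a contraction, it also contains the spectrum of $VU$. The norm bounds are clear from these formulas, so (L1) holds.

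By (4.3), $H\mathbf 1=I$ and $HR\mathbf 1=C$. Since $RT=\kappa I-\mathbf 1(\kappa I-A)H$, we get $T\mathbf 1=GA$ and $HRT=AH$. Thus $T^{-1}G=\mathbf 1A^{-1}$ and $HT^{-1}=A^{-1}HR$, which gives (L2). ∎

*Proof of Theorem 4.* For $\chi=1$, apply Lemma 7 to the trivial lifting. For $\gamma I\prec C\prec I$, combine Lemmas 7 and 8. The output and the solution depend continuously on $C$, and $c$ does not depend on $C$. The bound therefore extends to $\gamma I\preceq C\preceq I$. ∎

### 4.2 Proof of Theorem 5

Here $B=-I$, so $h^*=q^*$, and each call reveals one product with $A$. We construct $A$ and the solution while the algorithm runs. A $2\times2$ matrix $S$ will measure the part of $(x^*,q^*)$ that is still unassigned, and each call will multiply $\det S$ by at least $\rho^4$.

Put
$$\nu_1:=\min\Big\{\kappa,\frac{\kappa\chi+1}2\Big\},\qquad\eta:=\frac{\gamma(\nu_1-1)}{\kappa},\qquad\nu_2:=\frac1{1-\eta}.$$
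Both $\nu_i$ lie in $(1,\kappa]$. The ratio $\nu_1/\nu_2$ equals $(\kappa\chi+1)^2/(4\kappa\chi)$ on the first branch of (1.2), and $\kappa'$ on the second. By (1.4),
$$\lambda(\nu_1/\nu_2)=\rho^2.\tag{4.4}$$

Let $\mathcal H_1,\mathcal H_2\subset\mathbb R^d$ be the given subspaces, on which $C$ has the eigenvalues $\gamma_1=\gamma$ and $\gamma_2=1$. Adjoin a space $\mathcal H_0$ of dimension $2N+10$. Put $\mathcal H=\mathbb R^d\oplus\mathcal H_0$, and let $J$ be the orthogonal projection onto $\mathbb R^d$. Every orthogonal projection $\Pi$ on $\mathcal H$ defines a symmetric matrix on $\mathbb R^d$ by
$$A_\Pi v:=v+(\kappa-1)J\Pi v,\qquad I\preceq A_\Pi\preceq\kappa I.$$

Let $E=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, so that $E^2=0$. Let $P,M$ be matrices with two columns in $\mathcal H$. We say that $(P,M)$ *encodes* $D\in\mathbb R^{d\times2}$ if
$$X(P,M):=P-M(I+\eta E)$$
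has its columns in $\mathbb R^d$ and satisfies $X+(\kappa-1)JP-CXE=D$. This condition is linear in $(P,M,D)$.

If $(P,M)$ encodes $[b,e]$, and if $\Pi P=P$ and $\Pi M=0$, then $\Pi X=P$. Hence $A_\Pi X-CXE=[b,e]$, which says that
$$X(P,M)=[x^*,q^*]\ \text{ solves (2.2) for }A=A_\Pi.\tag{4.5}$$

**Lemma 9.** *Let $i\in\{1,2\}$, let $u\in\mathbb R^2$, and let $\mathcal S\subset\mathcal H$ be a subspace of dimension at most $2N+9$. There are a plane orthogonal to $\mathcal S$, a unit vector $z_i$ in it, and a pair $(P_i,M_i)$ with columns in it which encodes $0$, such that*
$$P_i^Tz_i=\nu_i^{-1/2}u,\qquad M_i^Tz_i=\nu_i^{1/2}u,\qquad M_i^TP_i=uu^T.\tag{4.6}$$
*For $i=1$ we also have $\|X(P_1,M_1)\|_F\ge\|u\|/c$.*

*Proof.* Define
$$K_0=I-\eta E,\qquad K_j=\kappa I+\big((\kappa-1)\gamma_j-\kappa\eta\big)E\quad(j=1,2).$$
For $a\in\mathcal H_j$ and $w\in\mathbb R^2$, the pair $(aw^T,aw^TK_j)$ encodes $0$. Indeed, for $j=0$ we have $X=0$ and $Ja=0$. For $j=1,2$ we have $X=-(\kappa-1)aw^T(I+\gamma_jE)$, so $X-CXE=-(\kappa-1)aw^T$.

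The definitions of $\eta$ and $\nu_2$ give $K_1=\kappa I+\gamma(\kappa-\nu_1)E$ and $K_2=\kappa I+(\kappa/\nu_2-1)E$. Put
$$t_1=\frac{\kappa(\nu_1-1)}{\nu_1(\kappa-1)},\qquad t_2=\frac{\nu_2-1}{\kappa-1},$$
both of which lie in $(0,1]$. Comparing the coefficients of $I$ and $E$ shows that
$$(1-t_1)K_0^{-1}+t_1K_1^{-1}=\nu_1^{-1}I,\qquad(1-t_2)K_0+t_2K_2=\nu_2I.\tag{4.7}$$

Choose $a_0\in\mathcal H_0\cap\mathcal S^\perp$ and $a_i\in\mathcal H_i\cap\mathcal S^\perp$ with $\|a_0\|^2=1-t_i$ and $\|a_i\|^2=t_i$. They lie in a plane orthogonal to $\mathcal S$. Put $z_i=a_0+a_i$ and, according to the value of $i$,
$$\begin{aligned}M_1&=\nu_1^{1/2}z_1u^T,&P_1&=\nu_1^{1/2}\big(a_0u^TK_0^{-1}+a_1u^TK_1^{-1}\big),\\P_2&=\nu_2^{-1/2}z_2u^T,&M_2&=\nu_2^{-1/2}\big(a_0u^TK_0+a_2u^TK_2\big).\end{aligned}$$
Each pair is a sum of two pairs encoding $0$, and (4.7) gives (4.6). The last claim follows from
$$X(P_1,M_1)=-(\kappa-1)\nu_1^{1/2}a_1u^TK_1^{-1}(I+\gamma E).\qquad∎$$

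A *state* consists of subspaces $\mathcal P,\mathcal M\subset\mathcal H$ and a pair $(P,M)$ encoding $[b,e]$, such that
$$\mathcal P\perp\mathcal M,\qquad\mathcal P\perp\operatorname{ran}M,\qquad\mathcal M\perp\operatorname{ran}P,$$
and $S:=-M^TP$ is symmetric positive definite. The final projection will be the identity on $\mathcal P$ and zero on $\mathcal M$.

**Lemma 10.** *Take a state with $\dim(\mathcal P+\mathcal M)\le2N$, and a vector in $\mathbb R^d$. There is a state with $\mathcal P^+\supseteq\mathcal P$ and $\mathcal M^+\supseteq\mathcal M$, each larger by at most one dimension, such that $\mathcal P^++\mathcal M^+$ contains the vector and $\det S^+\ge\rho^4\det S$.*

*Proof.* Let $v$ be the component of the vector orthogonal to $\mathcal P+\mathcal M$. Let $\bar P$ be $P$ minus its projection onto $\mathcal P$. Its columns are orthogonal to $\mathcal P+\mathcal M$, and $M^T\bar P=-S$. Put $\bar\nu=\sqrt{\nu_1\nu_2}$. Since $\bar P^T\bar P+S/\bar\nu$ is positive definite, there is $w\in\mathbb R^2$ with
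$$\bar P^T(v-\bar Pw)=Sw/\bar\nu.\tag{4.8}$$
If $w=0$, then $P^Tv=0$, and it suffices to add $v$ to $\mathcal M$. Otherwise put
$$s=\sqrt{\frac{w^TSw}{2\bar\nu}},\qquad u=\frac{Sw}{s(\sqrt{\nu_1}+\sqrt{\nu_2})}.$$

Apply Lemma 9 with this $u$ for $i=1$ and then for $i=2$. Choose the two planes orthogonal to each other and to $\mathcal P$, $\mathcal M$, $\operatorname{ran}P$, $\operatorname{ran}M$ and $v$. This excludes at most $2N+7$ dimensions. Define
$$P^+=P+P_1+P_2,\qquad M^+=M+M_1+M_2,$$
$$v_+=\bar Pw+s(z_1+z_2),\qquad v_-=v-v_+.$$
The new pair encodes $[b,e]$, and $v_\pm\perp\mathcal P+\mathcal M$. By (4.6) and (4.8),
$$\begin{aligned}(M^+)^Tv_+&=-Sw+s(\nu_1^{1/2}+\nu_2^{1/2})u=0,\\(P^+)^Tv_-&=Sw/\bar\nu-s(\nu_1^{-1/2}+\nu_2^{-1/2})u=0,\\v_+^Tv_-&=w^TSw/\bar\nu-2s^2=0.\end{aligned}$$
Adding $v_+$ to $\mathcal P$ and $v_-$ to $\mathcal M$ therefore preserves all the orthogonality conditions. Finally,
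$$S^+=S-2uu^T=S-\frac{4\sqrt{\nu_1\nu_2}}{(\sqrt{\nu_1}+\sqrt{\nu_2})^2}\,\frac{Sww^TS}{w^TSw}.$$
By (4.4), the scalar coefficient is $1-\rho^4$. Hence $S^{-1/2}S^+S^{-1/2}$ has eigenvalues $1$ and $\rho^4$. So $S^+$ is positive definite and $\det S^+=\rho^4\det S$. ∎

*Proof of Theorem 5.* Start with $\mathcal P=\mathcal M=\{0\}$, a matrix $P$ with two orthonormal columns in $\mathbb R^d$, and $M=-P$. Then $S=I$. Let $[b,e]$ be the matrix that this pair encodes. Its norm is at most $c$, so normalizing the data only changes the final constant.

For each query $x$, apply Lemma 10 and answer with $x+(\kappa-1)Jx_{\mathcal P}$ as the value of $Ax$. Here $x_{\mathcal P}$ is the projection of $x$ onto the enlarged $\mathcal P$. When the algorithm outputs $\tilde q:=\tilde h$, answer one further query at $\tilde q$, and put $\tilde x:=C^{-1}(A\tilde q-e)$. At this point $\det S\ge\rho^{4(N+1)}$.

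Write $S=u_1u_1^T+u_2u_2^T$. Apply Lemma 9 with $i=1$ to $u_1$ and then to $u_2$. Choose the planes orthogonal to each other and to $\mathcal P$, $\mathcal M$, $\operatorname{ran}P$, $\operatorname{ran}M$ and $\tilde x$. This excludes at most $2N+9$ dimensions. Add both pairs to $(P,M)$. The resulting pair $(\hat P,\hat M)$ encodes $[b,e]$ and satisfies $\hat M^T\hat P=0$, so
$$\mathcal P+\operatorname{ran}\hat P\ \perp\ \mathcal M+\operatorname{ran}\hat M.$$
Let $\Pi$ be the orthogonal projection onto the left-hand space, and take $A=A_\Pi$. This matrix agrees with every answer given. By (4.5), $[x^*,q^*]=X(\hat P,\hat M)$.

The last two planes are orthogonal to $\tilde x$, to $\tilde q\in\mathcal P+\mathcal M$, and to the columns of $X(P,M)$. Projecting the error onto them and using Lemma 9 gives
$$\|\tilde x-x^*\|^2+\|\tilde q-q^*\|^2\ge\frac{\operatorname{tr}S}{c}\ge\frac{2\sqrt{\det S}}{c}\ge\frac{2\rho^{2(N+1)}}{c}.$$
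Since $\tilde x-x^*=C^{-1}A(\tilde q-q^*)$, we have $\|\tilde x-x^*\|\le\kappa\chi\|\tilde q-q^*\|$. The theorem follows. ∎

### 4.3 Proof of Theorem 6

When $g$ is not quadratic, a product with $C$ also costs a call, so (3.2) would take two calls per step. However, a single call approximates any *sum* $Au+Cw$. We therefore use a lifting which needs only one such sum per step.

For $\chi>1$, put
$$m=\max\{\gamma,\tfrac12\},\qquad p_2=\sqrt\kappa,\qquad\sigma=1-\frac{1-m}{p_2},\qquad p_1=\frac{1-m}{1-\sigma\gamma}\le1.$$
Redefine the weights as $W_0=I$, $W_1=(1-m)\Gamma$ and $W_2=(1-m)(I-\Gamma)$. Set $Hz=z_0$, $Gv=(v/m,0,0)$ and
$$(Tz)_0=\frac1m\Big(Az_0+\sum_{i=1}^2(p_i-1)W_i(z_0-z_i)\Big),\qquad(Tz)_i=p_i(z_i-z_0)\quad(i=1,2).\tag{4.9}$$
The weights are affine in $C$, so applying $T$ takes one sum $Au+Cw$.

**Lemma 11.** *If $\gamma I\prec C\prec I$, then (4.9) is a lifting on $[p_1,(\kappa+\sqrt\kappa)/m]$, and $\ell_+/\ell_-\le\omega^2(\sqrt\kappa+1)^2$.*

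*Proof.* Use the inner product $\sum_iy_i^TW_iz_i$. Define
$$Yv=\big((A-I)^{1/2}v,\ \sqrt{p_1}\,v,\ \sqrt{p_2}\,v\big),$$
$$Uy=\Big(\frac{Y^*y}m,-\sqrt{p_1}\,y_1,-\sqrt{p_2}\,y_2\Big),\qquad Vz=Yz_0-\Big(0,\frac{p_1-1}{\sqrt{p_1}}z_1,\frac{p_2-1}{\sqrt{p_2}}z_2\Big).$$
Multiplying out and using $W_1+W_2=(1-m)I$ gives $T=I+UV$ and
$$I+VU=\operatorname{diag}(1,p_1,p_2)+YY^*/m.$$
Since $Y^*Y=A-I+p_1W_1+p_2W_2\preceq(\kappa+(1-m)p_2)I$, property (L1) follows.

As before, $T\mathbf 1=GA$ and $H\mathbf 1=I$. If $Tz=\mathbf 1v$, then $z_i-z_0=v/p_i$ for $i=1,2$. The first equation of (4.9) becomes
$$Az_0=\Big(I-\frac{W_1}{p_1}-\frac{W_2}{p_2}\Big)v=\sigma\big(I-(1-\gamma)\Gamma\big)v=\sigma Cv.$$
Thus $HT^{-1}\mathbf 1=\sigma A^{-1}C$, which gives (L2).

Finally, $(1-\gamma)/(m(1-m))=\omega^2$ and $\gamma/m\le1\le\omega^2$. Hence
$$\frac{\ell_+}{\ell_-}=(\kappa+\sqrt\kappa)\Big(\omega^2+\frac{\gamma}{m\sqrt\kappa}\Big)\le\omega^2(\sqrt\kappa+1)^2.\qquad∎$$

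*Proof of Theorem 6.* Use (4.9), or the trivial lifting if $\chi=1$. Then $\varrho<\rho'$, and by continuity (4.1) holds for all $C$ satisfying (2.1). We take inexact Newton steps for $\Phi$, each with a fixed number $K$ of iterations of Algorithm 1. Below, the constants in $O(\cdot)$ depend only on $\kappa,\chi,L_\Phi,K$.

Let $y=(x,q)$ be the current point, with $\varepsilon=\|y-y^*\|$ small. Two calls give $(b,e):=-\Phi(y)$. The Jacobian of $\Phi$ at $y^*$ is $\left(\begin{smallmatrix}A&0\\-C&A\end{smallmatrix}\right)$. The exact solution $\Delta$ of (2.2) with these data therefore satisfies $y+\Delta=y^*+O(\varepsilon^2)$.

Run Algorithm 1 on this system, replacing each sum $Au+Cw$ by
$$\Phi_2(x-w,q+u)-\Phi_2(x,q),$$
where $\Phi_2$ is the second component of $\Phi$. This costs one call, and it equals $Au+Cw+O(\varepsilon^2)$ whenever $u,w=O(\varepsilon)$. By induction over the $K$ iterations, all iterates are $O(\varepsilon)$ and differ from the exact ones by $O(\varepsilon^2)$. Adding the output to $y$ gives a point $y^+$ with
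$$\|y^+-y^*\|\le cK^4\varrho^K\varepsilon+O(\varepsilon^2),$$
after $K+1$ calls in total.

Choose $K$ so that $cK^4\varrho^K\le\frac12(\rho')^{K+1}$. Then choose $\varepsilon_0$ so that, for $\varepsilon\le\varepsilon_0$, all evaluation points lie in the unit ball around $y^*$ and the remainder is at most $\frac12(\rho')^{K+1}\varepsilon$. Repeating the step proves the bound with $c'=(\rho')^{-K}$.

If $g$ is quadratic, use the lifting of Section 3 instead. Products with $A$ are exact, and $Cw$ is replaced by $\nabla f(x+w)-\nabla f(x)$, which needs no call. The same argument applies with $\varrho=\rho$. ∎

## 5 Numerical values of the cost

Table 1 evaluates the optimal cost $\log\lambda(\kappa)/\log\rho$ from (1.2). The cost depends only weakly on $\kappa$.

| | $\chi=1$ | $\chi=1.5$ | $\chi=2$ | $\chi=4$ | $\chi=10$ |
|---|---|---|---|---|---|
| $\kappa=2$ | 1 | 1.34 | 1.54 | 1.79 | 1.92 |
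| $\kappa=10$ | 1 | 1.24 | 1.44 | 1.74 | 1.90 |
| $\kappa\to\infty$ | 1 | 1.22 | 1.41 | 1.73 | 1.90 |

*Table 1. Optimal worst-case number of solves per hypergradient. The two-stage bound is 2 in every entry.*

For the supervised loss $\frac12\|x-x^\dagger\|^2$ and a quadratic lower level, such as Tikhonov regularization, we have $\chi=1$. The leading-order work is halved.

Now let $g$ be non-quadratic and $\mu$-strongly convex, with an $L_A$-Lipschitz Hessian. For the same loss,
$$\|C-I\|\le L_A\|q^*\|\le\frac{L_A\|x^*-x^\dagger\|}{\mu}=:\delta.$$
If $\delta<1$ and the smoothness in Assumption 2 holds, then Theorem 6 applies after rescaling, with $\chi=(1+\delta)/(1-\delta)$. For ill-conditioned problems, the cost thus approaches one solve as the reconstruction approaches the ground truth.

## 6 Conclusion

For a strongly convex loss, part of the adjoint solve duplicates the lower-level solve, and (1.2) gives the exact saving for quadratic problems. Preconditioning by the loss Hessian is optimal up to $\chi=2-1/\kappa$. Beyond that threshold, the optimum equals two solves at the reduced condition number $\kappa-(\kappa-1)/\chi$.

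The lower bound concerns deterministic algorithms in dimension at least $4N+20$. For non-quadratic $g$, the result is local and is shown to be optimal only as $\kappa\to\infty$. Randomized algorithms, and the exact rate for non-quadratic $g$ at finite $\kappa$, are not settled here.
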